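# Almost Linearly Many Samples Suffice to Learn Sparse Causal Models with Unbounded Confounded Components

Claude

*Autonomous unpublished manuscript*

## Abstract

General finite-sample guarantees for causal Bayesian networks with latent variables assume either that the latents have few states or that every confounded component (c-component) is small. Neither assumption follows from sparsity. Even on a path of confounders, the possible distributions form a set of exponential dimension. We determine the sample complexity without these assumptions. For bounded-degree diagrams with $n$ discrete observed variables and arbitrary latents, learning the distribution to total variation error $\epsilon$ takes
$$\frac{n}{\epsilon^2}\Big(\frac n\epsilon\Big)^{\Theta(1/\log\log(n/\epsilon))}$$
samples in the worst case, whether or not the diagram is known. We also characterize the complexity of each individual diagram through the growth of its neighborhoods. For example, the factor multiplying $n/\epsilon^2$ is $\exp(\Theta(\sqrt{\log(n/\epsilon)}))$ on a path of four-valued variables. The upper bounds follow from a compression theorem: subpolynomially many states per latent approximate all observational, interventional and counterfactual distributions at once. As an application, we remove the dependence on c-component size from the sample complexity of learning an identifiable single-variable intervention. The results concern samples, and our estimator is not computationally efficient.

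## 1 Introduction

A fully observed Bayesian network with bounded in-degree can be learned from $\tilde O(n/\epsilon^2)$ samples. Parameter counting also gives polynomial bounds when some nodes are hidden, provided that they have small domains (Dasgupta, 1997; Brustle et al., 2020). In causal inference, however, a confounder represents whatever was not measured, and its domain is unrestricted. Rosset et al. (2018) and Zhang et al. (2022) show that such latents can be replaced by finite ones. Their replacements are exact, but their bounds on the number of states are exponential in the size of the c-component. Exact representations cannot avoid this, because the model can have exponential dimension (Evans, 2018).

The learning theory of causal models therefore assumes small c-components. Acharya et al. (2018) learn all interventional distributions from experiments under this assumption. They also show that the number of experiments needed for that worst-case goal is exponential in the c-component size. Bhattacharyya et al. (2020, 2022) learn identifiable interventional distributions from observations, with sample bounds that are again exponential in the size of the largest c-component. The assumption is restrictive: if each variable in a sequence is confounded with the next, there is a single c-component of size $n$. To our knowledge, it has remained open whether sparsity alone allows even the observational distribution to be learned from polynomially many samples.

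We show that almost linearly many samples suffice, and that a superpolylogarithmic overhead is unavoidable. The influence of a latent on distant variables passes through a product of Hilbert–Schmidt operators, one for each layer of its neighborhood. Such a product is very close to an operator of small rank. Only a few statistics of each latent therefore matter, and a distribution with few atoms can match them.

Several ingredients come from earlier work. The bound on products of operators is classical (Fan, 1951). Matching leading eigenfunctions together with a residual is used in kernel quadrature (Hayakawa et al., 2022). Subpolynomial dimensions of a similar form arise, by different methods, for one-dimensional quantum thermal states (Kuwahara et al., 2021). Our lower bound combines parity masking across a c-component, as in Acharya et al. (2018), with the device of guessing an input and aborting on a mismatch, known from detection-loophole constructions (Massar, 2002). We make the following contributions:

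- We prove that every sparse causal model is $\epsilon$-close, in all its distributions, to one whose latents have $(n/\epsilon)^{O(1/\log\log(n/\epsilon))}$ states. This is optimal up to the constant in the exponent.
- We give a proper, agnostic learner with almost linear sample complexity. It needs no faithfulness, positivity or treewidth assumption, and no knowledge of the diagram. We apply it to learning causal effects from observations.
- We prove lower bounds of the same form. They hold for every sparse diagram when variables have at least four values, and in the worst case already for binary variables and pairwise confounders.

## 2 Preliminaries and Problem Setup

A **diagram** $\mathcal G$ consists of a directed acyclic graph on a set $V$ of $n\ge2$ observed nodes, together with latent root nodes that each have at least one child in $V$. We write $\mathsf{Pa}(v)$ and $\mathsf{Lat}(v)$ for the observed and latent parents of $v$. Fix integers $K\ge2$, $d\ge0$ and $\Delta\ge2$. Constants $c,C>0$ depend only on these integers and may change between occurrences. We use $\log$ for the base-two logarithm and take $0<\epsilon\le1/2$.

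**Assumption 1 (Sparsity).** Every observed node has at most $d$ observed parents and at most $\Delta$ latent parents. Every latent has at most $\Delta$ children.

All diagrams below satisfy Assumption 1. None of its three bounds can be dropped. A latent with $n$ children can produce any distribution. A node with $n-1$ observed parents, or with $n-1$ pairwise confounders, can be an arbitrary function of $n-1$ uniform observed bits. In each case exponentially many samples are needed.

A **model** $\mathcal M$ on $\mathcal G$ gives each latent $e$ a variable $U_e\sim\lambda_e$ on an arbitrary probability space. It sets
$$X_v=f_v(X_{\mathsf{Pa}(v)},U_{\mathsf{Lat}(v)},\xi_v)\in[K],$$
where the $f_v$ are measurable and all latents and private noises $\xi_v$ are independent. We write $P^{\mathcal M}$ for the law of $X$, and $P^{\mathcal M}_a$ for its law under a hard intervention $a$.

The **response** of $v$ is the random function $R_v=f_v(\cdot,U_{\mathsf{Lat}(v)},\xi_v)$. It takes at most $Q:=K^{K^d}$ values. Given the latents, the responses are independent, with conditional laws $p_v(\cdot\mid u_{\mathsf{Lat}(v)})$. Conversely, any such laws define a model. For two models on $\mathcal G$, let $\mathsf D(\mathcal M,\mathcal M')$ be the total variation (TV) distance between the laws of their response vectors $R$. The outcome of every intervention is a function of $R$. Hence $\mathsf D$ bounds the TV distance between all corresponding observational, interventional and joint counterfactual distributions.

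The **confounding graph** joins two observed nodes when they share a latent parent. Its connected components are the **c-components**. Distances and closed balls $\mathsf B(v,\rho)$ always refer to this graph. Its degree is at most $\Delta(\Delta-1)$, so
$$|\mathsf B(v,\rho+1)|\le\Delta^2\,|\mathsf B(v,\rho)|.\tag{1}$$

Let $N^*(\mathcal G,\epsilon)$ be the least number of independent samples from $P^{\mathcal M}$ with which some estimator achieves TV error at most $\epsilon$, with probability at least $2/3$, for every model on $\mathcal G$. Define $N^*(n,\epsilon)$ in the same way when the diagram is also unknown.

## 3 Relevant Latent States in Models with Large c-Components

A natural first attempt is to cut a large c-component into small ones. To see why this fails, take uniform bits $U_1,\dots,U_{n-1}$, put $U_0=U_n=0$, and set $X_i=U_{i-1}\oplus U_i$. The parities on the two sides of any cut are uniform and equal. Deleting even one latent therefore causes constant error. On the other hand, this long-range dependence uses only one bit per latent. This leads to a different question: *how many states of each latent have to be kept?* The answer depends on how many nodes lie near it.

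**Definition 1 (Reach).** Let $L=\frac12\log(n/\epsilon)$. List the other nodes in the c-component of $v$ by their distances $\ell_1\le\ell_2\le\cdots$ from $v$. The *reach* $\beta_v$ is the largest $j\ge0$ with $\ell_1+\dots+\ell_j\le L$.

The reach is small however large the c-component is. Clearly $\beta_v\le L$. By (1), we also have $\beta_v\le\Delta^{2\rho}+L/(\rho+1)$ for every integer $\rho\ge0$. For $L\ge2$, taking $\rho=\lfloor\log L/(4\log\Delta)\rfloor$ gives
$$\beta_v\le\sqrt L+\frac{4L\log\Delta}{\log L}\le\frac{CL}{\log L}.\tag{2}$$

We first show that the dependence of the entire model on one latent has small approximate rank.

**Lemma 1.** Let $e$ be a latent with a child $v$, let $\rho,r\ge1$ be integers, and put $b=|\mathsf B(v,\rho+1)|$. There is a linear space $\mathcal F$ of integrable functions of $U_e$, with $\dim\mathcal F\le\rho rQ^b$, and there are functions $\phi_x\in\mathcal F$, such that
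$$\mathbb E\sum_x\big|\Pr(R=x\mid U_e)-\phi_x(U_e)\big|\le Q^b\,r^{-\rho/2}.$$

The sum runs over exponentially many response vectors, but neither bound involves $n$. The next lemma turns small rank into a small domain.

**Lemma 2.** In the setting of Lemma 1, $\lambda_e$ can be replaced by a distribution on at most $\rho rQ^b+2$ points so that the resulting model $\mathcal M'$ satisfies $\mathsf D(\mathcal M,\mathcal M')\le Q^br^{-\rho/2}$.

Increasing $\rho$ improves the decay in $r$ and also increases $b$. The reach is the point at which these effects balance.

**Theorem 1.** For every model $\mathcal M$ on $\mathcal G$ there is a model $\mathcal M'$ on $\mathcal G$ with $\mathsf D(\mathcal M,\mathcal M')\le\epsilon$ in which, for every $v$, each latent parent of $v$ has at most $2^{C(\beta_v+1)}$ states.

By (2), this is $(n/\epsilon)^{O(1/\log\log(n/\epsilon))}$ states. The structural equations are unchanged, and only the laws of the latents are replaced.

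## 4 Finite Sample Learning Algorithm

In this section we use Theorem 1 to build a finite list of candidate models. We first select a candidate that fits the data, and then use it to estimate a causal effect.

### 4.1 Learning the Distribution

**Lemma 3.** There is a finite set $\mathcal N(\mathcal G,\epsilon)$ of models on $\mathcal G$ such that every model on $\mathcal G$ is within $\mathsf D$-distance $\epsilon/6$ of a member, and
$$\log|\mathcal N(\mathcal G,\epsilon)|\le C\log(n/\epsilon)\sum_{v\in V}2^{C\beta_v}.$$

The same list serves observational and experimental data. Let $\nu$ be any known distribution over interventions. Let $P_\nu^{\mathcal M}$ be the law of the pair $(a,X)$, where $a\sim\nu$ and $X\sim P_a^{\mathcal M}$. The TV distance between two such laws is the average TV distance over $a\sim\nu$. Observational data correspond to the point mass on the empty intervention. Algorithm 1 applies the minimum distance estimator of Yatracos (1985).

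> **Algorithm 1: Learn a Sparse Causal Model**
>
> 1. Set $\mathcal N=\mathcal N(\mathcal G,\epsilon)$. If the diagram is unknown, take the union over all diagrams on $V$.
> 2. Let $\mathcal A$ consist of the events $\{P_\nu^{\mathcal M}>P_\nu^{\mathcal M'}\}$ for $\mathcal M,\mathcal M'\in\mathcal N$.
> 3. Draw $N$ samples and form their empirical distribution $P_N$.
> 4. Return a model $\widehat{\mathcal M}\in\mathcal N$ minimizing $\max_{A\in\mathcal A}|P_\nu^{\widehat{\mathcal M}}(A)-P_N(A)|$.

**Theorem 2.** Let the samples be drawn independently from an arbitrary distribution $P$ on pairs $(a,X)$. If
$$N\ge\frac C{\epsilon^2}\Big(\log(n/\epsilon)\sum_{v\in V}2^{C\beta_v}+\log\frac1\delta\Big),$$
then, with probability at least $1-\delta$, Algorithm 1 returns a model with
$$\mathrm{TV}(P,P_\nu^{\widehat{\mathcal M}})\le3\inf_{\mathcal M\text{ on }\mathcal G}\mathrm{TV}(P,P_\nu^{\mathcal M})+\epsilon.$$
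If the diagram is unknown and $L\ge2$, the guarantee holds with the infimum over models on all diagrams, provided that $N\ge\epsilon^{-2}\big(n\,2^{CL/\log L}+C\log(1/\delta)\big)$.

### 4.2 Learning the Effect of an Intervention

Suppose that $\mathcal G$ is known and that we want the joint distribution under $do(X_t=x)$, using observational data only. We adopt the identifiability condition of Tian and Pearl (2002) and the strong positivity condition of Bhattacharyya et al. (2020).

**Assumption 2.** The c-component $S$ of $t$ contains no child of $t$. With $W=S\cup\mathsf{Pa}(S)$, every assignment to $X_W$ has observational probability at least $\alpha>0$.

**Theorem 3.** Under Assumptions 1 and 2, put $m=n/(\alpha\epsilon)$. The distribution $P^{\mathcal M}_{do(X_t=x)}$ can be learned to TV error $\epsilon$, with probability at least $2/3$, from
$$\frac{n}{\alpha^2\epsilon^2}\,m^{C/\log\log m}$$
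observational samples.

Positivity itself forces $|S|\le\log(1/\alpha)$, but all other c-components are unrestricted. The algorithm of Bhattacharyya et al. (2020) is efficient when all c-components are small. Its sample bound becomes exponential in $n$ if any one of them has linear size, whereas ours remains almost linear.

## 5 Minimax Sample Complexity

We now show that the reach also controls the difficulty of learning. The construction makes a node depend on an arbitrary function of bits observed elsewhere in its c-component.

**Definition 2 (Relay tree).** A *relay tree* is a rooted tree in the confounding graph whose nodes are covered by two sets. The set $A$ of *label nodes* excludes the root. The set $Z$ of *sign nodes* includes the root and every node with a child in the tree. Each $a\in A$ outputs a bit $s_a$, and each $w\in Z$ outputs a sign $z_w$. The *cost* of the tree is $\sum_{a\in A}\mathrm{depth}(a)$.

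A node in $A\cap Z$ needs four symbols, so we allow such nodes only when $K\ge4$. All other nodes need two.

**Lemma 4.** Consider a relay tree and put $q=2^{|A|-\mathrm{cost}}$. For every function $\theta:\{0,1\}^A\to[-1,1]$, its nodes can generate the distribution
$$P_\theta(s,z)=2^{-|A|-|Z|}\Big(1+q\,\theta(s)\prod_{w\in Z}z_w\Big),$$
using only private noise and independent variables attached to the edges of the tree.

Thus a tree carries $2^{|A|}$ free parameters, whose strength decreases exponentially with its cost. At cost at most $L$, they are strong enough that the learner must estimate them.

**Lemma 5.** Suppose that $\mathcal G$ contains vertex-disjoint relay trees, each of cost at most $L$, with label sets $A_i$. Put $D=\sum_i2^{|A_i|}$. If $\epsilon\le1/1200$ and $D\ge\max\{24,\,2500\epsilon n\}$, then $N^*(\mathcal G,\epsilon)\ge10^{-5}D/\epsilon^2$.

Packing relay trees into an arbitrary diagram gives the following characterization.

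**Theorem 4.** Let $K\ge4$, $n\ge C$ and $\epsilon\le c$. For every diagram $\mathcal G$,
$$\frac c{\epsilon^2}\sum_{v\in V}2^{\beta_v/2}\ \le\ N^*(\mathcal G,\epsilon)\ \le\ \frac{C\log(n/\epsilon)}{\epsilon^2}\sum_{v\in V}2^{C\beta_v}.$$

For instance, let the confounding graph be a grid with equal sides and fixed dimension $g$, and suppose also that $\epsilon\ge n2^{-n}$. Then $\ell_j=\Theta(j^{1/g})$, so $\beta_v=\Theta(L^{g/(g+1)})$. Up to constant factors, the sample complexity is
$$\frac n{\epsilon^2}\exp\Big(\Theta\big(\log^{g/(g+1)}(n/\epsilon)\big)\Big).$$
The case $g=1$ is the path. The largest overhead occurs on binary trees.

**Theorem 5.** Let $K\ge2$, $\Delta\ge3$, $n\ge48$ and $n2^{-n}\le\epsilon\le1/5000$. Then
$$c\,\frac n{\epsilon^2}\,2^{cL/\log L}\ \le\ \max_{\mathcal G}N^*(\mathcal G,\epsilon)\ \le\ N^*(n,\epsilon)\ \le\ \frac n{\epsilon^2}\,2^{CL/\log L}.$$
The lower bound holds with binary variables, two children per latent and no edges between observed nodes. On the same diagram, some model requires a latent with at least $c\,2^{cL/\log L}$ states in every approximation with observational TV error at most $\epsilon/12$.

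The hard instances have c-components of size $\Theta(L/\log L)$. Exponential dependence on c-component size is therefore necessary up to that scale. Beyond it, the exponent grows by at most a constant factor.

## 6 Conclusion

Sparsity alone makes causal models with arbitrary latents learnable from almost linearly many samples. The overhead over $n/\epsilon^2$ is governed by the reach of the nodes, which stays sublogarithmic even in very large c-components. Our upper and lower bounds leave the constant in the exponent undetermined. Algorithm 1 searches an exponentially large list, and it remains open for which diagrams these sample bounds can be attained in polynomial time.

## A Supplemental Material

### A.1 Review of Standard Results

**Fact 1** (Richter, 1957; see Bayer and Teichmann, 2006). Given $k$ integrable real functions on a probability space, there is a probability distribution on at most $k+1$ points under which they have the same means.

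**Fact 2** (Devroye and Lugosi, 2001, Chapter 6, with Hoeffding's inequality). Given $H$ candidates $P_i$ and $N$ samples from $P$, the minimum distance estimator has TV error at most $3\min_i\mathrm{TV}(P,P_i)+\sqrt{2\ln(2H^2/\delta)/N}$ with probability at least $1-\delta$.

**Fact 3** (Varshamov–Gilbert; Tsybakov, 2009, Lemma 2.9). For $D\ge8$, there is a subset of $\{\pm1\}^D$ of size at least $2^{D/8}$ with pairwise Hamming distances at least $D/8$.

**Fact 4** (Fano; Tsybakov, 2009, Chapter 2). Suppose that $\mathrm{KL}(P_i\|P_0)\le\kappa$ for $i=1,\dots,H$. A test based on $N$ samples identifies a uniformly chosen index with probability at most $(N\kappa+\ln2)/\ln H$.

**Fact 5** (Khintchine; Szarek, 1976). For independent uniform signs $y_i$ and real numbers $a_i$, we have $\mathbb E|\sum_ia_iy_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.

### A.2 Proof of Lemma 1

**Layers.** Put $\Lambda_0=\{e\}$. For $j=1,\dots,\rho+1$, define two sets, either of which may be empty:

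- $O_j$ consists of the children of $\Lambda_{j-1}$ that lie in no earlier $O_i$.
- $\Lambda_j$ consists of the latent parents of $O_j$ that lie in no earlier $\Lambda_i$.

Let $O=O_1\cup\dots\cup O_{\rho+1}$. By induction $O_j\subseteq\mathsf B(v,j)$, so $|O|\le b$.

For $i\le\rho$, every child of $\Lambda_i$ lies in $O_1\cup\dots\cup O_{i+1}$. Therefore a node of $O_j$ has all its latent parents in $\Lambda_{j-1}\cup\Lambda_j$. For the same reason, a node outside $O$ has no parent in $\Lambda_0\cup\dots\cup\Lambda_\rho$.

**Operators.** Let $U_{(j)}$ be the vector of latents in $\Lambda_j$, and let $H_j$ be the $L^2$ space of its law. If $\Lambda_j$ is empty, then $H_j=\mathbb R$. Split a response vector as $x=(y,z)$, where $y$ is its part on $O$. Define
$$t_j^y(u_{j-1},u_j)=\prod_{w\in O_j}p_w(y_w\mid u_{j-1},u_j)\in[0,1].$$
Let $T_j^y:H_j\to H_{j-1}$ be the operator
$$(T_j^yg)(u_{j-1})=\mathbb E\big[t_j^y(u_{j-1},U_{(j)})\,g(U_{(j)})\big].$$
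Finally, put $g_z(u)=\Pr(R_{V\setminus O}=z\mid U_{(\rho+1)}=u)$. The latents are independent, and the responses are independent given the latents. Fubini's theorem therefore gives
$$\Pr(R=(y,z)\mid U_e=\cdot\,)=T_1^y\cdots T_\rho^y\,T_{\rho+1}^y\,g_z.\tag{3}$$

**Truncation.** Each kernel is bounded by one on a probability space, so the squared singular values of $T_j^y$ sum to at most one. Keeping the largest $r$ of them gives
$$T_j^y=F_j^y+E_j^y,\qquad\operatorname{rank}F_j^y\le r,\qquad\|E_j^y\|_{\mathrm{op}}\le r^{-1/2}.$$
The operator
$$S^y:=T_1^y\cdots T_\rho^y-E_1^y\cdots E_\rho^y=\sum_{j=1}^\rho E_1^y\cdots E_{j-1}^y\,F_j^y\,T_{j+1}^y\cdots T_\rho^y$$
has rank at most $\rho r$. Let $\mathcal F$ be the sum of the ranges of the $S^y$, and fix pointwise representatives for a basis of $\mathcal F$. There are at most $Q^b$ values of $y$, so $\dim\mathcal F\le\rho rQ^b$. Set $\phi_{(y,z)}=S^yT_{\rho+1}^yg_z\in\mathcal F$.

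**Error.** Since $g_z\ge0$ and $0\le t_{\rho+1}^y\le1$, we have $0\le T_{\rho+1}^yg_z\le\mathbb Eg_z$ pointwise. By (3) and the inequality $\|\cdot\|_1\le\|\cdot\|_2$,
$$\mathbb E\big|\Pr(R=(y,z)\mid U_e)-\phi_{(y,z)}(U_e)\big|\le\big\|E_1^y\cdots E_\rho^yT_{\rho+1}^yg_z\big\|_2\le r^{-\rho/2}\,\mathbb Eg_z.$$
We have $\sum_z\mathbb Eg_z=1$. Summing over $z$ and then over $y$ completes the proof of Lemma 1. ∎

### A.3 Proof of Lemma 2

Define $h(u)=\sum_x|\Pr(R=x\mid U_e=u)-\phi_x(u)|$ for every $u$, where the conditional probability is computed by fixing $U_e=u$ in the structural equations. Apply Fact 1 to $h$ and a basis of $\mathcal F$. This gives a distribution $\lambda'_e$ on at most $\rho rQ^b+2$ points that preserves the means of $h$ and of every $\phi_x$.

Let $\mathcal M'$ use $\lambda_e'$ in place of $\lambda_e$. The means of the $\phi_x$ cancel, so
$$\sum_x\big|{\Pr}_{\mathcal M}(R=x)-{\Pr}_{\mathcal M'}(R=x)\big|\le\mathbb E_{\lambda_e}h+\mathbb E_{\lambda'_e}h=2\,\mathbb E_{\lambda_e}h.$$
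Dividing by two and using Lemma 1 completes the proof of Lemma 2. ∎

### A.4 Proof of Theorem 1

There are at most $\Delta n$ latents. We replace their laws one at a time, with error at most $\eta=\epsilon/(\Delta n)$ each. Every intermediate model is a model on $\mathcal G$, so Lemma 2 applies at every step. The errors add up to at most $\epsilon$.

Fix a latent $e$. Choose a child $v$ of smallest reach, and write $\beta=\beta_v$. It suffices to reduce $e$ to $2^{C(\beta+1)}$ states.

**Case 1: the c-component $S$ of $v$ has exactly $\beta+1$ nodes.** Apply Fact 1 to the functions $u\mapsto\Pr(R_S=y\mid U_e=u)$. At most $Q^{\beta+1}+1$ atoms preserve the law of $R_S$. The other responses are independent of $R_S$ and do not depend on $U_e$. Hence the error is zero.

**Case 2: the c-component is larger.** Put $\rho=\ell_{\beta+1}$. Maximality of $\beta$ gives
$$(\beta+1)\rho\ge\ell_1+\dots+\ell_{\beta+1}>L.$$
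The ball $\mathsf B(v,\rho-1)$ has at most $\beta+1$ nodes, and it contains a node at each distance $0,\dots,\rho-1$. Thus $\rho\le\beta+1$, and (1) gives $b=|\mathsf B(v,\rho+1)|\le\Delta^4(\beta+1)$.

Choose $r=\lceil(Q^b/\eta)^{2/\rho}\rceil$, so that the error in Lemma 2 is at most $\eta$. Since $\log(1/\eta)=2L+\log\Delta$,
$$\log r\le1+2b\log Q+\frac{4L}{\rho}+2\log\Delta\le C(\beta+1).$$
Hence $\rho rQ^b+2\le2^{C(\beta+1)}$. This completes the proof of Theorem 1. ∎

### A.5 Proof of Lemma 3

Apply Theorem 1 with accuracy $\epsilon/12$. This increases $L$ by less than two, so it increases each reach by at most two. By adding states of probability zero, we may give each latent a fixed domain whose size is at most $2^{C(\beta_v+1)}$ for each of its children $v$.

A probability vector on $k$ points is within TV distance $\eta$ of one whose entries are multiples of $1/\lceil k/\eta\rceil$. There are at most $(k/\eta+2)^k$ vectors of the latter kind. Take $\eta=\epsilon/(12(\Delta+1)n)$, and round every $\lambda_e$ and every $p_v(\cdot\mid u)$ in this way. Coupling first the latents and then the responses shows that rounding changes the law of $R$ by at most $(\Delta+1)n\eta=\epsilon/12$.

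Let $\mathcal N(\mathcal G,\epsilon)$ contain all rounded models. Node $v$ has at most $2^{C\Delta(\beta_v+1)}$ conditional laws, each on at most $Q$ points. Charge the law of each latent to one of its children. The total number of entries is then at most $C\sum_v2^{C\beta_v}$. Since $\beta_v\le L$, each entry contributes at most $C\log(n/\epsilon)$ to the logarithm of the count. This completes the proof of Lemma 3. ∎

### A.6 Proof of Theorem 2

For models on the same diagram, $\mathrm{TV}(P_\nu^{\mathcal M},P_\nu^{\mathcal M'})\le\mathsf D(\mathcal M,\mathcal M')$. By Lemma 3, the error of the best candidate exceeds the infimum in the theorem by at most $\epsilon/6$. Fact 2 gives the guarantee once $N\ge8\epsilon^{-2}\ln(2|\mathcal N|^2/\delta)$. Lemma 3 bounds $|\mathcal N|$, which proves the first claim.

Up to renaming latents, there are at most $(n+1)^{(d+\Delta^2)n}$ diagrams on $V$. By Lemma 3 and (2), the union of their lists satisfies
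$$\log|\mathcal N|\le Cn\log n+CnL\,2^{CL/\log L}.$$
Since $\log n\le2L$, this is at most $n\,2^{CL/\log L}$ after enlarging $C$. This completes the proof of Theorem 2. ∎

### A.7 Proof of Theorem 3

We derive the formula of Tian and Pearl (2002) under our positivity condition and then bound its sensitivity. Write $P=P^{\mathcal M}$.

**The formula.** For $A\subseteq V$ and $y\in[K]^V$, put
$$\Phi_A(y)=\Pr\big(R_v(y_{\mathsf{Pa}(v)})=y_v\text{ for all }v\in A\big).$$
The vectors $R_S$ and $R_{V\setminus S}$ are independent, so $\Phi_A=\Phi_{A\cap S}\Phi_{A\setminus S}$. Also, $\Phi_S(y)\ge P(y_W)\ge\alpha$.

Fix a topological order, and let the subscripts $\le i$ and $<i$ restrict a set to the corresponding nodes. For $i\in S$,
$$P(y_{V_{\le i}})=\Phi_{S_{\le i}}(y)\,\Phi_{V_{<i}\setminus S}(y),\qquad P(y_{V_{<i}})=\Phi_{S_{<i}}(y)\,\Phi_{V_{<i}\setminus S}(y).$$
The first factor in each expression depends only on coordinates in $W$. Sum both equations over the coordinates in $V_{<i}\setminus W$, take their ratio, and multiply over $i\in S$. This gives
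$$\Phi_S(y)=\prod_{i\in S}\frac{P(y_{W_{\le i}})}{P(y_{W_{<i}})}.\tag{4}$$

Let $y^{x'}$ denote $y$ with coordinate $t$ replaced by $x'$. Since $S$ contains no child of $t$, we have $\Phi_{S\setminus\{t\}}(y)=\sum_{x'}\Phi_S(y^{x'})$. For $y_t=x$, it follows that
$$P_{do(X_t=x)}(y)=\Phi_{V\setminus\{t\}}(y)=P(y)\,w(y),\qquad w(y):=\frac{\sum_{x'}\Phi_S(y^{x'})}{\Phi_S(y)}\le\frac1\alpha.\tag{5}$$

**Sensitivity.** Run Algorithm 1 on $\mathcal G$ with accuracy $\eta=\alpha\epsilon/(16|S|)$ and $\delta=1/3$. Suppose that it succeeds, and mark quantities of the returned model with hats. Every marginal in (4) is at least $\alpha$ and changes by at most $\eta\le\alpha/2$. The estimated marginals are therefore positive, so the identities in (4) and (5) also hold for $\widehat{\mathcal M}$.

The natural logarithm of each marginal changes by at most $2\eta/\alpha$. Hence
$$|\ln(\widehat\Phi_S/\Phi_S)|\le4|S|\eta/\alpha=\epsilon/4,\qquad|\ln(\widehat w/w)|\le\epsilon/2.$$
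In particular, $\widehat w\le2/\alpha$ and $|\widehat w-w|\le\epsilon w$. Summing over $y$ with $y_t=x$, and using $\sum Pw=1$, we get
$$\sum|\widehat P\widehat w-Pw|\le\sum|\widehat P-P|\,\widehat w+\sum P\,|\widehat w-w|\le\frac{4\eta}\alpha+\epsilon\le2\epsilon.$$
The TV error is thus at most $\epsilon$.

Finally, $\alpha K^{|W|}\le1$ gives $|S|\le\log(1/\alpha)\le\log m$. The sample bound follows from the first part of Theorem 2 and (2), since powers of $\log m$ are absorbed by $m^{C/\log\log m}$. This completes the proof of Theorem 3. ∎

### A.8 Proof of Lemma 4

**Labels.** For each $a\in A$, attach an independent uniform bit to every edge of the path from $a$ to the root. Node $a$ outputs the bit on the first edge as $s_a$. The root reads the bits on the last edges, which form a vector $s'\in\{0,1\}^A$.

Call a non-root node $w\in Z$ *consistent* if, for every such path having $w$ as an interior node, the two bits of that path on the edges at $w$ agree. All these nodes are consistent exactly when, for each $a$, every bit on the path of $a$ equals $s_a$. Given $s$, this event has probability
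$$\prod_{a\in A}2^{-(\mathrm{depth}(a)-1)}=q,$$
and on this event $s'=s$.

**Signs.** Each $w\in Z$ draws a sign $\zeta_w$ using its private noise. The root gives its sign mean $\theta(s')$. Any other node sets $\zeta_w=1$ if it is consistent, and draws a uniform sign otherwise. Consequently,
$$\mathbb E\Big[\prod_{w\in Z}\zeta_w\,\Big|\,s\Big]=q\,\theta(s).\tag{6}$$

The set $Z$ induces a subtree. Attach a further independent uniform sign to each of its edges. Let $z_w$ be $\zeta_w$ times the product of the signs on the edges of this subtree at $w$.

The map from edge signs to their products at the nodes is injective, as one sees by removing leaves. By counting, its image consists of all $2^{|Z|-1}$ sign vectors with product one. Given $s$ and $\zeta$, the vector $z$ is therefore uniform subject to $\prod_wz_w=\prod_w\zeta_w$. Since $s$ is uniform, (6) gives the stated formula. This completes the proof of Lemma 4. ∎

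### A.9 Proof of Lemma 5

**The family.** Write $M_i=2^{|A_i|}$, and let $q_i$ be the value in Lemma 4 for tree $i$. Set
$$\sigma=50\epsilon\le\frac1{24},\qquad\gamma_i=\sigma\sqrt{M_i/D},$$
so that $\sum_i\gamma_i^2=\sigma^2$. The cost bound gives $M_i/q_i^2\le4^L=n/\epsilon$. Hence $\gamma_i^2/q_i^2\le2500\epsilon n/D\le1$.

View $\omega\in\{\pm1\}^D$ as a collection of functions $\omega_i:\{0,1\}^{A_i}\to\{\pm1\}$. Apply Lemma 4 to tree $i$ with $\theta=\gamma_i\omega_i/q_i$. Store the variables attached to each tree edge in a latent shared by its endpoints. If several edges use the same latent, they receive independent coordinates. All nodes ignore their observed parents, and nodes outside the trees are constant.

This defines a model on $\mathcal G$ in which the trees are independent. Let $P_0$ be the uniform law on their outputs. Let $s_i$ be the label vector of tree $i$, and let $y_i$ be the product of its signs. The law $P_\omega$ of the model has density
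$$f_\omega=\prod_i\big(1+\gamma_i\,\omega_i(s_i)\,y_i\big)$$
with respect to $P_0$. Bounding the KL divergence of each factor by its $\chi^2$ divergence gives
$$\mathrm{KL}(P_\omega\|P_0)\le\sum_i\gamma_i^2=\sigma^2.\tag{7}$$

**Separation.** Expectations and norms now refer to $P_0$. Under $P_0$, the $y_i$ are independent uniform signs, independent of the labels. Write
$$f_\omega=1+\sum_i\gamma_i\omega_i(s_i)y_i+h_\omega.$$
Orthogonality of distinct products of the $y_i$ gives
$$\|h_\omega\|_2^2=\prod_i(1+\gamma_i^2)-1-\sigma^2\le e^{\sigma^2}-1-\sigma^2\le\sigma^4.$$

Suppose that $\omega$ and $\omega'$ differ in at least $D/8$ coordinates. Put
$$Y=\sum_i\gamma_iy_i\,\frac{\omega_i(s_i)-\omega_i'(s_i)}2,\qquad J=\sum_i\gamma_i^2\,\mathbf 1\{\omega_i(s_i)\ne\omega'_i(s_i)\}.$$
Then $J\le\sigma^2$. Each differing coordinate contributes $\gamma_i^2/M_i=\sigma^2/D$ to $\mathbb EJ$, so $\mathbb EJ\ge\sigma^2/8$. Applying Fact 5 conditionally on the labels gives
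$$\mathbb E|Y|\ge\mathbb E\sqrt{J/2}\ge\frac{\mathbb EJ}{\sqrt2\,\sigma}\ge\frac\sigma{12}.$$
Since $f_\omega-f_{\omega'}=2Y+h_\omega-h_{\omega'}$, we conclude that
$$\mathrm{TV}(P_\omega,P_{\omega'})\ge\mathbb E|Y|-\sigma^2\ge\frac\sigma{24}>2\epsilon.$$

**Testing.** Restrict $\omega$ to the set in Fact 3. An estimate with TV error at most $\epsilon$ then identifies $\omega$. By (7) and Fact 4, success probability $2/3$ requires
$$N\sigma^2\ge\Big(\frac D{12}-1\Big)\ln2\ge\frac{D\ln2}{24}.$$
Substituting $\sigma=50\epsilon$ completes the proof of Lemma 5. ∎

### A.10 Proof of Theorem 4

The upper bound follows from Theorem 2. For the lower bound, let $\Gamma_v$ consist of $v$ and the first $\beta_v$ nodes in its list from Definition 1. Every listed node has a neighbor one step closer to $v$, and that neighbor also lies in $\Gamma_v$. So $\Gamma_v$ has a spanning tree rooted at $v$ in which depth equals distance. With $A=\Gamma_v\setminus\{v\}$ and $Z=\Gamma_v$, this is a relay tree with $\beta_v$ labels and cost at most $L$. We need many disjoint trees of this kind.

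**Counting overlaps.** Fix a node $u$ and an integer $b\ge\Delta^2$. Call $w$ *close* to $u$ if $|\mathsf B(w,\mathrm{dist}(w,u))|\le b$. We claim that at most $b^{2+\log b}$ nodes are close to $u$.

Let $w$ be close, and let $w'$ lie on a shortest path from $w$ to $u$, at distance $\lceil\mathrm{dist}(w,u)/2\rceil$ from $u$. Then
$$w\in\mathsf B(w',\mathrm{dist}(w',u))\subseteq\mathsf B(w,\mathrm{dist}(w,u)).$$
Thus $w'$ is close, and each $w'$ arises from at most $b$ nodes $w$.

Let $n_j$ count the close nodes within distance $2^j$ of $u$. We have shown that $n_j\le b\,n_{j-1}$ for $j\ge1$, and (1) gives $n_0\le\Delta^2\le b$. Every close node is at distance less than $b$ from $u$, because its ball contains a shortest path to $u$. Taking $j=\lceil\log b\rceil$ proves the claim.

**Packing.** Repeatedly select a remaining node $v$ of largest reach, and discard all remaining $w$ with $\Gamma_w\cap\Gamma_v\ne\emptyset$, including $v$ itself. The selected trees are disjoint.

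Suppose that $w$ is discarded when $v$ is selected, and take $u\in\Gamma_w\cap\Gamma_v$. We have $\beta_w\le\beta_v$, and every node strictly closer to $w$ than $u$ lies in $\Gamma_w$. By (1), $w$ is close to $u$ with $b=\Delta^2(\beta_v+1)$. The number of nodes discarded in this step is therefore at most
$$(\beta_v+1)\,b^{2+\log b}\le C_0\,2^{\beta_v/2}.$$
Here $C_0$ depends only on $\Delta$, because the left side is quasipolynomial in $\beta_v$. Summing over the steps gives
$$n\le\sum_{w\in V}2^{\beta_w/2}\le C_0\sum_{v\text{ selected}}2^{\beta_v}=C_0D.$$
For $n\ge24C_0$ and $\epsilon\le1/(2500C_0)$, Lemma 5 applies and gives the lower bound. This completes the proof of Theorem 4. ∎

### A.11 Proof of Theorem 5

The middle inequality holds by definition, and the last follows from Theorem 2.

**Samples.** The hypotheses give $2\le L\le n/2$. Let $h\ge1$ be the largest integer with $h2^h\le L$. Then $2^h=\Theta(L/\log L)$. A complete binary tree of height $h$ has fewer than $2^{h+1}\le n$ nodes.

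Let $\mathcal G$ consist of $\lfloor n/2^{h+1}\rfloor\ge n/2^{h+2}$ such trees, with one latent for each tree edge. Leave the remaining nodes isolated. Every latent has two children, and every node has at most three latent parents.

In each tree, let the leaves be the label nodes and let the other nodes be the sign nodes. All outputs are binary, and the cost is $h2^h\le L$. Since $2^h-h\ge2^{h-1}$,
$$D\ge\frac n{2^{h+2}}\,2^{2^h}\ge\frac n4\,2^{2^{h-1}}\ge\frac n2\ge\max\{24,\,2500\epsilon n\}.$$
Lemma 5 now gives $N^*(\mathcal G,\epsilon)\ge c\,n\epsilon^{-2}\,2^{cL/\log L}$.

**States.** Suppose that every model on $\mathcal G$ is within observational TV distance $\epsilon/12$ of a model on $\mathcal G$ whose latents have at most $k$ states. Such a model has $O(nk^3)$ probability entries. The rounding in Section A.5 and Fact 2 give
$$N^*(\mathcal G,\epsilon)\le C\,nk^3\epsilon^{-2}\log(kn/\epsilon).$$
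Comparison with the lower bound forces $k\ge c\,2^{cL/\log L}$. This completes the proof of Theorem 5. ∎
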